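\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\X}{\vect{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\Step}{\mathrm{S}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\Cone}{\mathrm{C}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\LB}{\mathrm{Log\text{-}Bound}}

\title{Short proofs for the information inequality problem over normal polymatroids and monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information inequality problem asks whether a linear inequality, given as a list of terms with rational coefficients, holds for every set function in a prescribed class. Hannula proved that this problem is $\coNP$-complete over normal polymatroids and in polynomial time over monotone functions. We give a one-paragraph proof of each statement. Hardness follows from a single inequality that expresses vertex cover. Tractability follows by treating the values on the sets that occur in the input as the unknowns of a linear program. Combined with the chain rule, the same program gives a short proof that the entropic bound over simple sets of degree constraints is computable in polynomial time.
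\end{abstract}

\section{Introduction}

An information inequality states that a linear combination of joint entropies is non-negative. Monotonicity and submodularity of entropy account for many such inequalities, but not for all of them \cite{ZY98}. In database theory they are used to bound the output size of a query \cite{AGM13,ANS17}, to reason about data dependencies \cite{KS22}, and to study query containment under bag semantics \cite{AKNS21}. Suciu \cite{Suciu23} surveys these applications.

Abo Khamis, Kolaitis, Ngo and Suciu \cite{AKNS20} posed the question of deciding whether a given inequality is valid. For entropic functions, a recent preprint shows this problem to be undecidable \cite{KLM26}. Hannula \cite{Hannula24} determined its complexity over a smaller and a larger class of functions: it is $\coNP$-complete over normal polymatroids, and in polynomial time over monotone functions. From the second result he derived another proof of a theorem of Im, Moseley, Ngo, Pruhs and Samadian \cite{IMNPS22,IMNP25}, namely that the entropic bound is polynomial-time computable for simple degree constraints.

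This paper reproves these results with less machinery. For hardness, \cite{Hannula24} gives reductions from monotone satisfiability, $3$-colorability and partition, which yield three theorems.\footnote{Statement numbers and descriptions of the proofs in \cite{Hannula24} refer to its arXiv version of September 2023.} We obtain all three from one inequality (Theorem~\ref{thm:hard}). For monotone functions, the proof in \cite{Hannula24} searches for a derivation of the inequality. It therefore needs a completeness lemma, which is proved by analyzing an augmenting-path algorithm. We search for a counterexample instead, and no completeness lemma is needed (Theorem~\ref{thm:mon}). For simple degree constraints, \cite{Hannula24} imports a normalization theorem for polymatroids and then eliminates the full variable set from the inequality, while \cite{IMNPS22,IMNP25} convert network flows into derivations. We use one lemma, proved directly from the chain rule (Lemma~\ref{lem:cone}).

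Our ingredients have predecessors. Im et al.\ \cite{IMNPS22} reduce hitting set to testing an inequality over normal polymatroids. Our reduction applies their idea to graphs, dispenses with their auxiliary variable, and uses the standard penalty formulation of vertex cover (see \cite{BH02}). Extending a partial monotone function by taking maxima is folklore; see \cite{BK18} for extension problems in other classes. The construction in Lemma~\ref{lem:cone} is an unrolled form of the induction by which Abo Khamis et al.\ \cite{AKNS21} lower a polymatroid to a normal one. What we add is that the intermediate functions of this construction can themselves serve as the unknowns of a small linear program.

\section{Preliminaries}

Throughout, $\X=\{A_1,\dots,A_n\}$ is a non-empty set of variables. Boldface letters denote subsets of $\X$, juxtaposition denotes union, and a variable is identified with its singleton.

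\subsection{Set functions}

A \emph{set function} is a map $h\colon 2^{\X}\to\mathbb{R}$ with $h(\emptyset)=0$. We put $h(\vect V\mid\vect U)=h(\vect{UV})-h(\vect U)$ and $I(A;B)=h(A)+h(B)-h(AB)$. The following classes are used.
\begin{itemize}
\item $\Mon_n$ is the class of \emph{monotone} functions: $h(\vect S)\le h(\vect T)$ whenever $\vect S\subseteq\vect T$.
\item $\Gamma_n$ is the class of \emph{polymatroids}: monotone functions with $h(\vect S)+h(\vect T)\ge h(\vect{ST})+h(\vect S\cap\vect T)$ for all $\vect S,\vect T$.
\item $\Gamma^*_n$ is the class of \emph{entropic} functions: $h(\vect S)$ is the joint entropy in bits of the variables in $\vect S$, under some finite joint distribution of $\X$.
\item $\Step_n$ is the class of \emph{step functions} $s^{\vect W}$, $\vect W\subseteq\X$, where $s^{\vect W}(\vect Z)$ is $1$ if $\vect Z$ meets $\vect W$ and $0$ otherwise.
\item $\Nor_n$ is the class of \emph{normal polymatroids}: non-negative linear combinations of step functions.
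\end{itemize}
Both $\Nor_n$ and $\Gamma_n^*$ lie between $\Step_n$ and $\Gamma_n$. (To realize $s^{\vect W}$ as an entropy, let the variables in $\vect W$ be copies of one fair coin, and let the others be constant.)

\subsection{Information inequalities}

An \emph{information inequality} $\phi$ has the form
\begin{equation}\label{eq:ineq}
c_1h(\X_1)+\dots+c_kh(\X_k)\ge 0 \qquad (c_i\in\mathbb R).
\end{equation}
It is \emph{valid} over a class $K$, written $K\models\phi$, if every $h\in K$ satisfies it. The \emph{information inequality problem} over $K$ is to decide this. As in \cite{Hannula24}, the input is the list of pairs $(c_i,\X_i)$, with rational coefficients in binary. By linearity,
\begin{equation}\label{eq:stepnormal}
\Nor_n\models\phi\iff\Step_n\models\phi .
\end{equation}

A \emph{conditional} is a pair $\sigma=(\vect V\mid\vect U)$. For a set $\Sigma$ of conditionals and weights $w_\sigma\ge0$, the \emph{$\Sigma$-inequality} $\phi_\Sigma(w)$ is
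\[
\sum_{\sigma\in\Sigma}w_\sigma h(\sigma)\ge h(\X).
\]

We rely on the $\NP$-completeness of vertex cover \cite{GJ79} and on three textbook facts about linear programming \cite{Schrijver86}. First, rational linear programs can be solved in polynomial time. Second (Farkas' lemma), $a\cdot z\ge0$ holds for all $z$ with $Mz\ge0$ if and only if $a=M^{\top}\lambda$ for some $\lambda\ge0$. Third (duality), a feasible maximization program has the same value as its dual, possibly $+\infty$.

\section{Intractable cases}

The first theorem covers Theorems 1, 2 and 3 of \cite{Hannula24}.

\begin{theorem}\label{thm:hard}
The information inequality problem over normal polymatroids is $\coNP$-complete. It remains $\coNP$-hard for inequalities with integer coefficients in unary that have both of the following properties:
\begin{enumerate}
\item the inequality is a positive multiple of a $\Sigma$-inequality with $|\vect U|\le2$ for all $(\vect V\mid\vect U)\in\Sigma$;
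\item after like terms are collected, negative coefficients occur only on sets of size two.
\end{enumerate}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:stepnormal} we may work with step functions, so a set $\vect W$ such that $s^{\vect W}$ violates the inequality certifies non-validity. For hardness, let $G=(\X,E)$ be a graph, and let $\tau(G)$ be the least size of a vertex cover. Given $G$ and an integer $t$ with $1\le t\le|E|$, it is $\coNP$-hard to decide whether $\tau(G)\ge t$. Consider
\begin{equation}\label{eq:vc}
\sum_{A\in\X}h(A)+\sum_{\{A,B\}\in E}h(\X\mid AB)\;\ge\; t\,h(\X).
\end{equation}
It has the first property by inspection, and the second because $|E|-t\ge0$. For $h=s^{\emptyset}$ it reads $0\ge0$. For $h=s^{\vect W}$ with $\vect W\neq\emptyset$ it reads
\[
|\vect W|+(\text{number of edges disjoint from }\vect W)\;\ge\; t.
\]
The left-hand side is at least $\tau(G)$, since adding to $\vect W$ one endpoint of each such edge gives a vertex cover. It equals $\tau(G)$ when $\vect W$ is a minimum vertex cover, which is non-empty. Hence Eq.~\eqref{eq:vc} is valid if and only if $\tau(G)\ge t$.
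\end{proof}

Hannula also notes that hardness persists when every information measure has coefficient one, provided three-variate mutual information is allowed. Ordinary mutual information is already enough. Take variables $v_1,v_2,v_3$ for each vertex $v$ of a non-empty graph, and consider
\[
\sum_{v}h(\X\mid v_1v_2v_3)+\sum_{\{u,v\}\in E}\ \sum_{c=1}^3 I(u_c;v_c)\;\ge\;h(\X).
\]
At $s^{\vect W}$ with $\vect W\ne\emptyset$, the right-hand side is $1$ and each term on the left is $0$ or $1$. All these terms vanish exactly when $\vect W$ gives every vertex at least one color and gives no color to both ends of an edge. So the inequality fails for some step function if and only if the graph is $3$-colorable, which is $\NP$-complete to decide \cite{GJ79}.

\section{Tractable cases}

We first treat monotone functions, and then apply the same linear program to polymatroids and query bounds.

\subsection{Monotone functions}

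Let $\F$ be a family of subsets of $\X$ with $\emptyset\in\F$. Write $\Mon(\F)$ for the set of maps $y\colon\F\to\mathbb R$ such that
\begin{equation}\label{eq:monF}
y(\emptyset)=0,\qquad y(\vect S)\le y(\vect T)\quad\text{for all }\vect S,\vect T\in\F\text{ with }\vect S\subseteq\vect T .
\end{equation}
The next statement is Theorem 6 of \cite{Hannula24}.

\begin{theorem}\label{thm:mon}
The information inequality problem over monotone functions is in polynomial time.
\end{theorem}

\begin{proof}
Given $\phi$ as in Eq.~\eqref{eq:ineq}, let $\F=\{\emptyset,\X_1,\dots,\X_k\}$. Every monotone function restricts to a member of $\Mon(\F)$. Conversely, every $y\in\Mon(\F)$ is the restriction of the monotone function
\[
h(\vect Z)=\max\{y(\vect S): \vect S\in\F,\ \vect S\subseteq\vect Z\}.
\]
Since $\Mon(\F)$ is closed under positive scaling, $\phi$ fails for some monotone function if and only if the constraints \eqref{eq:monF} and $\sum_i c_i\,y(\X_i)\le-1$ have a common solution. This is a linear program with at most $k+1$ unknowns and $O(k^2)$ constraints.
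\end{proof}

The completeness lemma of \cite{Hannula24} (Lemma 8 there) is of independent interest. We do not use it, but it follows quickly from the argument above, as shown in Appendix~\ref{app:dec}. A \emph{monotonicity axiom} is an inequality $h(\vect T)-h(\vect S)\ge0$ with $\vect S\subsetneq\vect T$; the case $\vect S=\emptyset$ expresses non-negativity. A non-negative combination of such axioms is \emph{separable} if, among the axioms with positive weight, no set is the larger set of one and the smaller set of another.

\begin{proposition}\label{prop:dec}
For an information inequality $\phi$ with real coefficients, the following are equivalent:
\begin{enumerate}
\item $\phi$ is valid over monotone functions;
\item $\phi$ is valid over monotone functions with values in $\{0,1\}$;
\item $\phi$ is a separable non-negative combination of monotonicity axioms.
\end{enumerate}
\end{proposition}

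\subsection{Simple inequalities}

Call the inequality \eqref{eq:ineq} \emph{simple} if $c_i<0$ only when $|\X_i|\le1$ or $\X_i=\X$. Let $\F$ be a family that contains $\emptyset$, $\X$ and all singletons, and define
\[
\Cone(\F)=\{\,y_1+\dots+y_n \;:\; y_j\in\Mon(\F)\text{ and }y_j(A_j)=y_j(\X)\text{ for all }j\,\}.
\]
Thus $\Cone(\F)$ is described by $O(n|\F|^2)$ homogeneous linear constraints on the $n|\F|$ unknowns $y_j(\vect S)$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] The restriction of any polymatroid to $\F$ belongs to $\Cone(\F)$.
\item[(b)] For each $y\in\Cone(\F)$ there is a normal polymatroid $f$ with $f(\vect S)\le y(\vect S)$ for all $\vect S\in\F$, and with equality when $|\vect S|\le1$ or $\vect S=\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h$ be a polymatroid. Put $\vect P_j=\{A_1,\dots,A_j\}$, with $\vect P_0=\emptyset$, and
\[
y_j(\vect Z)\;=\;h(\vect Z\mid\vect P_{j-1})-h(\vect Z\mid\vect P_j)\;=\;h(A_j\mid\vect P_{j-1})-h(A_j\mid\vect Z\vect P_{j-1}).
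\]
The first expression telescopes: $\sum_j y_j(\vect Z)=h(\vect Z)-h(\vect Z\mid\X)=h(\vect Z)$. The second shows that $y_j(\emptyset)=0$ and $y_j(A_j)=y_j(\X)=h(A_j\mid\vect P_{j-1})$. It also shows that $y_j$ is monotone. Indeed, for $\vect S\subseteq\vect T$, submodularity and monotonicity give $h(A_j\vect S)+h(\vect T)\ge h(A_j\vect T)+h(\vect S)$, that is, $h(A_j\mid\vect T)\le h(A_j\mid\vect S)$.

(b) Write $y=\sum_j y_j$ as in the definition of $\Cone(\F)$, and put $f_j(\vect Z)=\max_{A\in\vect Z}y_j(A)$, with $f_j(\emptyset)=0$. Since $y_j\ge0$,
\[
f_j=\int_0^\infty s^{\{A\,:\,y_j(A)>t\}}\,dt .
\]
The integrand is piecewise constant and eventually zero, so $f_j$ is a normal polymatroid. Monotonicity of $y_j$ gives $f_j\le y_j$ on $\F$. Equality holds on $\emptyset$ and on singletons by definition, and on $\X$ because $f_j(\X)\ge y_j(A_j)=y_j(\X)$. Take $f=\sum_j f_j$.
\end{proof}

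The lemma gives both the agreement of step functions and polymatroids on simple inequalities \cite{AKNS21,Suciu23} and the tractability of these inequalities \cite{Hannula24}.

\begin{theorem}\label{thm:simple}
Let $\Step_n\subseteq K\subseteq\Gamma_n$, and let $\phi$ be a simple inequality with real coefficients. Let $\F$ consist of $\emptyset$, $\X$, the singletons, and the sets $\X_1,\dots,\X_k$ of $\phi$. Then $K\models\phi$ if and only if $\Cone(\F)\models\phi$. In particular, for simple inequalities with rational coefficients, validity over $K$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
If $\Cone(\F)\models\phi$, then $\Gamma_n\models\phi$ by Lemma~\ref{lem:cone}(a), and so $K\models\phi$. Conversely, suppose $K\models\phi$. Then $\Nor_n\models\phi$ by Eq.~\eqref{eq:stepnormal}. Given $y\in\Cone(\F)$, take $f$ from Lemma~\ref{lem:cone}(b). Since $f\le y$ on $\F$, with equality on every set that has a negative coefficient,
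\[
\sum_i c_i\,y(\X_i)\ge\sum_i c_i\,f(\X_i)\ge0 .
\]
To decide validity, test by linear programming whether some $y\in\Cone(\F)$ has $\sum_i c_i\,y(\X_i)\le-1$.
\end{proof}

\subsection{Query upper bounds}

Suppose $\X$ is the variable set of a full conjunctive query. Its degree constraints are given by a set $\Sigma$ of conditionals and by rationals $b_\sigma\ge0$, which bound the logarithms of the corresponding degrees. Following \cite{Hannula24}, put
\[
\LB_K(\Sigma,b)=\inf\Big\{\sum_{\sigma\in\Sigma}w_\sigma b_\sigma \;:\; w\ge0,\ K\models\phi_\Sigma(w)\Big\},
\]
where $\inf\emptyset=+\infty$. For $K=\Gamma_n^*$ this is the logarithm of the \emph{entropic bound} on the output size of the query. The set $\Sigma$ is \emph{simple} if $|\vect U|\le1$ for all $(\vect V\mid\vect U)\in\Sigma$. In that case $\phi_\Sigma(w)$ is a simple inequality for every $w\ge0$.

\begin{theorem}\label{thm:bound}
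Let $\Step_n\subseteq K\subseteq\Gamma_n$ and let $\Sigma$ be simple. Let $\F$ consist of $\emptyset$, $\X$, the singletons, and the sets $\vect{UV}$ for $(\vect V\mid\vect U)\in\Sigma$. Then
\begin{equation}\label{eq:lp}
\LB_K(\Sigma,b)=\sup\{\,y(\X) : y\in\Cone(\F),\ y(\sigma)\le b_\sigma\text{ for all }\sigma\in\Sigma\,\}.
\end{equation}
Consequently $\LB_K(\Sigma,b)$, and in particular the entropic log-bound, is computable in polynomial time for simple $\Sigma$.
\end{theorem}

\begin{proof}
Collect the unknowns $y_j(\vect S)$ into a vector $z$. Write the constraints defining $\Cone(\F)$ as $Mz\ge0$, and write $y(\X)=a\cdot z$ and $y(\sigma)=a_\sigma\cdot z$. By Theorem~\ref{thm:simple} and Farkas' lemma, for $w\ge0$,
\[
K\models\phi_\Sigma(w)\iff \sum_{\sigma}w_\sigma a_\sigma-M^{\top}\lambda=a\ \text{ for some }\lambda\ge0 .
\]
Minimizing $\sum_\sigma w_\sigma b_\sigma$ over these pairs $(w,\lambda)$ is the dual of the program on the right of Eq.~\eqref{eq:lp}. That program has the feasible point $z=0$, so the two values agree. Its size is polynomial in that of the input.
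\end{proof}

\section{Conclusion}

Over normal polymatroids, the information inequality problem is hard because a step function selects a set of variables, and one inequality measures how far that set is from a vertex cover. Over monotone functions it is easy because any order-preserving assignment to the sets in the input extends to all sets. The chain rule splits a polymatroid into $n$ monotone functions, each maximized at a prescribed singleton, and this carries the second argument over to simple inequalities.

Our arguments do not settle the complexity of arbitrary inequalities over polymatroids, a question raised in \cite{Hannula24}. In particular, the reduction of Theorem~\ref{thm:hard} does not apply there. For a triangle and $t=2$, Eq.~\eqref{eq:vc} is valid over normal polymatroids, but for two independent fair bits and their sum modulo $2$ it reads $3\ge4$.

\begin{thebibliography}{99}

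\bibitem{AKNS20} M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, and D.~Suciu. Decision problems in information theory. In \emph{ICALP}, 2020. arXiv:2004.08783.

\bibitem{AKNS21} M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, and D.~Suciu. Bag query containment and information theory. \emph{ACM Trans. Database Syst.}, 46(3), 2021. arXiv:1906.09727.

\bibitem{ANS17} M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In \emph{PODS}, 2017.

\bibitem{AGM13} A.~Atserias, M.~Grohe, and D.~Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.}, 42(4), 2013.

\bibitem{BK18} U.~Bhaskar and G.~Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.

\bibitem{BH02} E.~Boros and P.~L. Hammer. Pseudo-Boolean optimization. \emph{Discrete Appl. Math.}, 123, 2002.

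\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Hannula24} M.~Hannula. Information inequality problem over set functions. In \emph{ICDT}, LIPIcs 290, pages 19:1--19:20, 2024. arXiv:2309.11818.

\bibitem{IMNP25} S.~Im, B.~Moseley, H.~Q. Ngo, and K.~Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

\bibitem{IMNPS22} S.~Im, B.~Moseley, H.~Q. Ngo, K.~Pruhs, and A.~Samadian. Optimizing polymatroid functions. arXiv:2211.08381, 2022.

\bibitem{KS22} B.~Kenig and D.~Suciu. Integrity constraints revisited: from exact to approximate implication. \emph{Log. Methods Comput. Sci.}, 18(1), 2022.

\bibitem{KLM26} G.~Konstantinidis, X.~Li, and F.~Mogavero. Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.

\bibitem{Schrijver86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

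\bibitem{Suciu23} D.~Suciu. Applications of information inequalities to database theory problems. In \emph{LICS}, 2023. arXiv:2304.11996.

\bibitem{ZY98} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory}, 44(4), 1998.

\end{thebibliography}

\appendix

\section{Decomposition into monotonicity axioms}\label{app:dec}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Clearly (3) implies (1), and (1) implies (2).

Assume (2), and let $h$ be monotone. For $t\ge0$, let $h_t(\vect Z)$ be $1$ if $h(\vect Z)>t$ and $0$ otherwise. Each $h_t$ is a monotone set function and so satisfies $\phi$. Hence $h=\int_0^\infty h_t\,dt$ satisfies $\phi$, which proves (1).

Assume (1), and let $\F=\{\emptyset,\X_1,\dots,\X_k\}$. By the extension in the proof of Theorem~\ref{thm:mon}, $\phi$ holds on $\Mon(\F)$. Farkas' lemma therefore gives weights $\lambda_{\vect S,\vect T}\ge0$, indexed by the pairs $\vect S\subsetneq\vect T$ in $\F$, such that
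\[
\sum_i c_i\,h(\X_i)=\sum_{\vect S\subsetneq\vect T}\lambda_{\vect S,\vect T}\big(h(\vect T)-h(\vect S)\big)
\]
for all set functions $h$. Such weight vectors form a closed subset of the non-negative orthant, so we may choose one with the least sum. Suppose $\lambda_{\vect R,\vect S}$ and $\lambda_{\vect S,\vect T}$ are both positive, and let $\varepsilon$ be the smaller of the two. Subtracting $\varepsilon$ from both and adding it to $\lambda_{\vect R,\vect T}$ preserves the identity and lowers the sum, a contradiction. The combination is thus separable, which proves (3).
\end{proof}

\end{document}
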